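\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\Rl}{\,\mathsf{R}\,}
\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Old}{\mathsf{Old}}
\newcommand{\cM}{\mathcal{M}}
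\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbN}{\mathbb{N}}

\title{The Pushdown Order of Models of\\ Alternating-Time Temporal Logic\\
with Finitely Bounded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the finitely bounded semantics of Goranko, Kuusisto and R\"onnholm,
Alternating-Time Temporal Logic (\ATL) has satisfiable formulae without finite
models. We determine how far this failure extends in the hierarchy of
higher-order pushdown graphs. A model has order $n$ if its transition graph and
valuation are generated by an order-$n$ pushdown system with silent steps. For
every $k\geq 3$, we give a satisfiable formula with $k$ agents that has no model
of order below $k-1$, even if collapse is allowed. We also prove that every
formula satisfiable with $k$ agents has a model of order $k-1$. For one and two
agents the exact orders are $1$ and $2$. Thus every satisfiable formula has a
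model in the pushdown hierarchy, but no fixed level suffices for all numbers of
agents.
\end{abstract}

\section{Introduction}

The logic \ATL{} \cite{AHK} describes what coalitions of agents can enforce in
concurrent games. Goranko, Kuusisto and R\"onnholm \cite{GKR} gave it a
game-theoretic semantics in which a player who claims an eventuality has to name
a time limit for it. Allowing only finite limits yields the \emph{finitely
bounded semantics}. They proved that this semantics agrees with the standard one
on image-finite models, and that it does not have the finite model property.

Their counterexample needs very little infinity. One transition chooses a
number and the following transitions count it down, so a single stack is enough.
One may therefore hope to replace the finite model property by a pushdown model
property. If one stack does not suffice, the next candidates are stacks of
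stacks, and so on. These generate the Caucal hierarchy \cite{Cau,CW}, a standard
scale of finitely presented graphs with decidable monadic second-order theories.

We show that the level needed is determined by the number of agents. With
$k\geq3$ agents it is exactly $k-1$. The formula giving the lower bound says that
each agent owns a timer, which it can restart so that it runs for an arbitrarily
long, but then bounded, time. The timers need not be accurate in any other sense.
For the upper bound, we show that $k$ such timers and a finite control suffice
for every satisfiable formula, and we implement the timers with stacks.

The closest earlier results, and the sources of our techniques, are the
following.
\begin{itemize}
\item The papers \cite{GKR-CTL,GKR-ATL} develop tableaux with symbolic time
limits for finitely bounded $\mathsf{CTL}$ and \ATL, and show that
satisfiability is EXPTIME-complete. Bounded fixed points in the $\mu$-calculus
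are studied in \cite{HKR,KK}. To our knowledge, no satisfiable formula of
finitely bounded \ATL{} was known to lack even an ordinary pushdown model.

\item The pushdown hierarchy is strict, both without collapse \cite{Eng,CW} and
with it \cite{KP}. Those separations rest on complexity or on growth rates of
particular languages and graphs. Here we must exclude \emph{all} models of a
formula, and the formula prescribes no growth rate.

\item Removing the orders of a system one at a time is a known method for
decision problems, see \cite{HKO,Par}. Our version preserves the ability to serve
timer requests, at the price of one round of lookahead per order. The congruence
lemma that it needs is proved by Howe's method \cite{Howe}.

\item Our finite control lists obligations by age, in the manner of the
appearance records of \cite{GH}. That finite game graphs turn eventual progress
into uniformly bounded progress is familiar from finitary games \cite{CHH}.
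\end{itemize}

Section~\ref{sec:prelim} gives the definitions and states the main theorem.
Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the
upper bound. Two technical proofs are placed in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Finitely bounded semantics}

A \textbf{game form} for the agents $1,\dots,k$ gives each agent a non-empty set
of actions and assigns an outcome to each action profile. A coalition $A$
\textbf{can force} a set $Y$ of outcomes if it has a tuple of actions all of
whose completions have outcomes in $Y$. A \textbf{concurrent game model}, or
simply a model, consists of a set of states, a valuation of the proposition
symbols, and at each state a game form whose outcomes are states. Its
\textbf{transition graph} joins each state to all its possible outcomes.

The formulae of \ATL{} are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\coop{A}\X\varphi\mid
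\coop{A}\varphi\U\varphi\mid\coop{A}\varphi\Rl\varphi ,
\]
with $\F\theta:=\top\U\theta$ and $\G\theta:=\bot\Rl\theta$. The formula
$\coop{A}\X\psi$ holds if $A$ can force $\psi$ in one transition. To each until-
or release-formula $\chi$ we attach a goal set $G_\chi$, a continuation set
$C_\chi$, and a coalition $B_\chi$ called its \textbf{team}:
\[
\begin{array}{c|c|c|c|l}
\chi & G_\chi & C_\chi & B_\chi & \text{the \textbf{controller} can force $Y$ iff}\\ \hline
\coop{A}\psi\U\theta & \theta & \psi\wedge\neg\theta & \overline A &
 \text{$A$ can force $Y$}\\
\coop{A}\psi\Rl\theta & \neg\theta & \theta\wedge\neg\psi & A &
 \text{$A$ cannot force the complement of $Y$}
\end{array}
\]
The \textbf{opponent}, who chooses the actions of the team, can force $Y$ iff the
controller cannot force the complement of $Y$.

\begin{definition}
Let $Z_0:=G_\chi$, and let $Z_{n+1}$ consist of $G_\chi$ and the states in
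$C_\chi$ at which the controller can force $Z_n$. The \textbf{winning time label}
$\ell_\chi(q)$ is the least $n\in\bbN$ with $q\in Z_n$, or $\infty$ if there is
none. An until-formula $\chi$ is true at $q$ iff $\ell_\chi(q)<\infty$, and a
release-formula $\chi$ is true at $q$ iff $\ell_\chi(q)=\infty$.
\end{definition}

By backward induction, $Z_n$ is the set of states from which the controller wins
the embedded game of \cite{GKR} with time limit $n$. So this is the finitely
bounded semantics of that paper. We use no other semantics below.

\subsection{Pushdown models}

A $0$-stack is a letter of a finite alphabet, and a $j$-stack is a non-empty
finite sequence of $(j-1)$-stacks, the last one being its top. The operation
$\push_j$ duplicates the topmost $(j-1)$-stack. The operation $\pop_j$ removes
it, unless it is the only element of its $j$-stack, in which case $\pop_j$ is
undefined. A \textbf{pushdown system of order $n$} has finitely many control
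states and works on an $n$-stack. Depending on the control state and the top
letter, it nondeterministically changes the control state and either rewrites
the top letter or applies some $\push_j$ or $\pop_j$ with $1\leq j\leq n$.

\begin{definition}
Suppose that some control states of a pushdown system of order $n$ are declared
\textbf{visible} and labelled by sets of proposition symbols. Consider the
visible configurations reachable from a fixed initial one. Join $c$ to $c'$ if a
non-empty run leads from $c$ to $c'$ with no visible configuration in between. A
model \textbf{has order $n$} if its transition graph, together with its
valuation, is isomorphic to a labelled graph obtained in this way.
\end{definition}

Silent steps are essential, since they produce infinite branching. The
definition puts no condition on actions. A model of order $n$ also has every
higher order, and the models of order $0$ are finite.

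\begin{theorem}\label{thm:main}
Let $\nu(1)=1$, $\nu(2)=2$, and $\nu(k)=k-1$ for $k\geq3$. Under the finitely
bounded semantics over models with agents $1,\dots,k$, the following hold.
\begin{enumerate}
\item Some satisfiable formula has no model of order less than $\nu(k)$.
\item Every satisfiable formula has a model of order $\nu(k)$.
\end{enumerate}
\end{theorem}

The two claims are Propositions~\ref{prop:lower} and~\ref{prop:upper}.

\section{Formulae requiring high order}\label{sec:lower}

\subsection{Timer formulae}

Read $r_i$ as ``timer $i$ is ready'' and $p_i$ as ``timer $i$ is running''. We
define $\varphi_k:=\coop{\emptyset}\G\bigwedge_{i=1}^k\theta_i$, where $\theta_i$
is the conjunction of
\begin{align}
&\coop{i}\X(\neg r_i\wedge\neg p_i),\label{ax:stop}\\
&(\neg r_i\wedge\neg p_i)\to\coop{i}\X r_i,\label{ax:ready}\\
&r_i\to\coop{i}\G(r_i\vee p_i),\label{ax:long}\\
&(r_i\vee p_i)\to\coop{\emptyset}\X\neg r_i,\label{ax:once}\\
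&p_i\to\coop{\emptyset}\F\neg p_i.\label{ax:bound}
\end{align}
The outer operator says that these formulae hold at all reachable states.

\begin{example}\label{ex:sat}
Give each agent the local states $\mathit{idle},\mathit{ready},0,1,2,\dots$. It
may move from any local state to $\mathit{idle}$, from $\mathit{idle}$ to
$\mathit{ready}$, from $\mathit{ready}$ to any number, and from $m+1$ to $m$. Let
$r_i$ hold when agent $i$ is at $\mathit{ready}$, and $p_i$ when it is at a
number. The synchronous product of these $k$ components satisfies $\varphi_k$.
\end{example}

\subsection{Term systems}

We prove the lower bound for a class of machines that includes pushdown systems
and is more convenient for induction. They store terms, subject to one
restriction: to look inside a term, a machine must discard all other terms of
the same or higher order.

\begin{definition}
A \textbf{term system of order $n$} has finitely many control states and function
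symbols, each with a fixed arity. Each symbol has an order in $\{0,\dots,n\}$.
Symbols of order $0$ are nullary and are called \textbf{atoms}. The order of a
term is that of its root.

A configuration $s(\vec u)$ consists of a control state and a tuple of ground
terms. Its \textbf{profile} consists of $s$ and the roots of $\vec u$. The
initial configuration has no arguments. There are finitely many rules. Each
applies to the configurations of one profile and is of one of three kinds.
\begin{itemize}
\item \textbf{Shuffle}: $s(\vec x)\to s'(\vec z)$, where each entry of $\vec z$
is an atom or an entry of $\vec x$.
\item \textbf{Build}: $s(\vec x)\to s'(f(\vec z),\vec x)$, where $f$ has positive
order and each entry of $\vec z$ is an entry of $\vec x$.
\item \textbf{Open}: $s(f(\vec y),\vec x)\to s'(\vec y,\vec x)$, where $f$ has
positive order and all entries of $\vec x$ have lower order than $f$.
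\end{itemize}
A shuffle rule may output one letter from
$\Sigma:=\mathcal P(\{1,\dots,k\})$. The other rules are silent.
\end{definition}

A run is divided into \textbf{rounds}, each ending with an output. Let $b_i(c)$
be the supremum of the number of letters output by runs from $c$ all of whose
letters contain $i$. The system is \textbf{bounded} if $b_i(c)<\infty$ for all
$i$ and all reachable $c$.

A \textbf{request sequence} is a sequence $(i_t,m_t)_{t\geq1}$ with
$i_t\in\{0,\dots,k\}$ and $m_t\in\bbN$. It asks for timer $i_t$ to be restarted
in round $t$ for at least $m_t$ rounds; $i_t=0$ means no request. A run from the
initial configuration \textbf{serves} the sequence if it has infinitely many
rounds and its $s$-th letter contains $i_t$ whenever
\[
t<s\leq t+m_t\quad\text{and}\quad i_t\notin\{0,i_{t+1},\dots,i_s\}.
\]

\begin{lemma}\label{lem:model}
If $\varphi_k$ has a model of order $n$, then there is a bounded term system of
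order $n$ in which every request sequence can be assigned a run serving it, so
that the first $t$ rounds depend only on the first $t$ requests.
\end{lemma}

\begin{proof}
For a $j$-stack $w$ with top letter $\gamma$ and $1\leq h\leq j$, let $w_h$ be
the topmost $h$-stack of $w$ with its last element removed. Code the empty
sequence by an atom, and code $w$ by $f_{j,\gamma}$ applied to the codes of
$w_1,\dots,w_j$. The symbol $f_{j,\gamma}$ has order $n+1-j$.

We represent the current $n$-stack $w$ by keeping $\gamma$ in the control state
and the codes $x_1,\dots,x_n$ of $w_1,\dots,w_n$ as arguments. Then $\push_j$
replaces $x_j$ by $f_{j,\gamma}(x_1,\dots,x_j)$. The operation $\pop_j$ discards
$x_1,\dots,x_{j-1}$ and opens $x_j$, retaining $x_{j+1},\dots,x_n$, which have
lower order.

The term system first builds a state satisfying $\varphi_k$ and then simulates
the pushdown system. A round consists of three transitions of the model. Its
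letter is the set of all $i$ such that $p_i$ holds at all four states involved.
Suppose a run from a reachable configuration $c$ outputs $N$ letters, all
containing $i$. It gives a path of $3N$ transitions on which $p_i$ holds
throughout, starting at the state where the round of $c$ began. By
\eqref{ax:bound} at that state, $N$ is bounded. Hence the system is bounded.

We serve the request $(i,m)$ as follows. In the first two transitions of the
round, agent $i$ uses \eqref{ax:stop} and \eqref{ax:ready} to reach $r_i$. By
\eqref{ax:long}, it then has a strategy that maintains $r_i\vee p_i$ for $3m+1$
transitions. It follows this strategy until it is exhausted or $i$ is requested
again. By \eqref{ax:once}, the states so reached satisfy $p_i$. The other agents
meanwhile follow their own current strategies, or act arbitrarily if they have
none. Finally, we fix a simulating run for each transition.
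\end{proof}

\begin{remark}\label{rem:collapse}
The lemma also holds for collapsible pushdown systems \cite{HMOS}. There a letter
may carry a link to the $j$-stack $w_j$ as it was when the letter was pushed, and
collapse replaces the topmost $j$-stack by this one (cf.\ \cite{KP}). We store
the code of the linked stack as one more argument accompanying the letter.
Collapse opens this argument and retains $x_{j+1},\dots,x_n$.
\end{remark}

Let $\Out(c)$ be the set of pairs $(e,\pi)$, with $e\in\Sigma\cup\{\varepsilon\}$,
such that some finite run from $c$ has output $e$ and ends with profile $\pi$.
The next lemma says that finitely much information about each argument
determines this set.

\begin{lemma}\label{lem:congruence}
For every term system there is a congruence $\approx$ of finite index on terms
such that equivalent terms have the same root, and
$\Out(s(\vec u))=\Out(s(\vec v))$ whenever $\vec u\approx\vec v$ componentwise.
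\end{lemma}

\begin{proof}
Two terms are identified if opening them has the same effects beside all terms
of lower order. The details are in the appendix.
\end{proof}

\subsection{Trading order for lookahead}

Let $k\geq3$. A request sequence is \textbf{spaced} if no $i_t$ is $0$ and any
$k-1$ consecutive entries $i_t$ are distinct. Every finite initial part of a
spaced sequence has a spaced continuation that avoids a given timer $i$. Indeed,
each new entry only has to differ from $i$ and from the preceding $k-2$ entries.

\begin{definition}
A \textbf{$\delta$-responder} assigns to each spaced request sequence a run
serving it, so that the first $t$ rounds depend only on $i_1,\dots,i_{t+\delta}$
and $m_1,\dots,m_t$.
\end{definition}

Thus a responder foresees which timers will be requested, but not the durations.
Lemma~\ref{lem:model} provides a $0$-responder. The following lemma is the main
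step of the lower bound.

\begin{lemma}\label{lem:reduce}
Let $n\geq1$ and $\delta\leq k-3$. If a bounded term system $\cS$ of order $n$
has a $\delta$-responder, then some bounded term system $\cS'$ of order $n-1$ has
a $(\delta+1)$-responder.
\end{lemma}

\begin{proof}
In a run, every occurrence of a symbol of positive order is \emph{born} at a
build step, and copies inherit the birth. An \textbf{arc} is an interval of steps
that begins with the birth of a term of order $1$ and ends with the opening of a
copy of that term. After this opening, only atoms and the children of the term
remain. Thus no symbol born during an arc survives it, and any two arcs are
nested or disjoint.

For a configuration $c$, let $\Old(c)$ be the finite set of configurations whose
arguments are atoms or subterms of arguments of $c$. Write $c_t$ for the
configuration ending round $t$, with $c_0$ the initial one. If an arc begins
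before round $t$ and ends in round $t$ or later, then the configuration following
it belongs to $\Old(c_{t-1})$.

\medskip\noindent\emph{Step 1: large requests make arcs short.}
Consider the run assigned to a spaced sequence. Call $m_t$ \textbf{large} if it
exceeds every finite value $b_i(c)$ with $c\in\Old(c_{t-1})$. Note that $c_{t-1}$
does not depend on $m_t$. We claim that if all $m_t$ are large, then every arc
ends in the round where it begins or in the next one.

Otherwise, for some $t$, an arc begins before round $t$ and ends in round $t+1$.
Let $c\in\Old(c_{t-1})$ be the configuration following it. Since
$\delta+2\leq k-1$, the entries $i_t,\dots,i_{t+\delta+1}$ are distinct. Change
the requests after index $t+\delta+1$ so that the sequence remains spaced and
$i_t$ is never requested again. The first $t+1$ rounds do not change. In the new
run, the $m_t$ letters following $c$ all contain $i_t$. Hence
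$m_t\leq b_{i_t}(c)<\infty$, contrary to largeness.

\medskip\noindent\emph{Step 2: making arcs predictable.}
The \textbf{report} of round $t$ lists the arcs that begin before this round and
end in it, giving for each its first step and the configuration following it.
Once the first $t-1$ rounds are fixed, only finitely many reports are possible.

Given a spaced sequence, we replace each $m_t$ by some $m_t'\geq m_t$,
recursively. With $i_1,\dots,i_{t+\delta}$ and $m'_1,\dots,m'_{t-1}$ fixed, the
report of round $t$ is a function of the $t$-th duration. Choose, depending only
on these fixed data, an infinite set of large durations that all give the same
report. Let $m_t'$ be its least element not below $m_t$.

Let $\rho$ be the run assigned to $(i_t,m_t')_{t\geq1}$. It also serves the
original sequence, and Step 1 applies to it. Moreover,
\begin{equation}\label{eq:depend}
\begin{gathered}
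\text{the first $t$ rounds of $\rho$ and the report of round $t+1$}\\
\text{depend only on $i_1,\dots,i_{t+\delta+1}$ and $m_1,\dots,m_t$.}
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 3: the system $\cS'$.}
An arc that starts from $s(\vec x)$ by building $f(\vec z)$ leads to a
configuration $s'(\vec z,\vec a)$, where $\vec a$ is a tuple of atoms. If its
output is $e\in\Sigma\cup\{\varepsilon\}$, it has the effect of the shuffle
$s(\vec x)\to s'(\vec z,\vec a)$ with output $e$. We call this shuffle a
\textbf{jump}, and say that it is \emph{available} at a configuration if such an
arc can start there.

For each symbol $f$ of order $1$, add to $\cS$ a nullary symbol $f^\circ$ of
order $1$, which the rules treat like $f$ except that it is never built or
opened. Apply Lemma~\ref{lem:congruence} to this extension, and restrict
$\approx$ to the original terms. Until the term $f(\vec z)$ is opened, the rules
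see only its root, so we may replace it by $f^\circ$. Hence the availability of a
jump is determined by sets of the form $\Out(s_1(f^\circ,\vec x))$. It therefore
depends only on $s$ and the $\approx$-classes of $\vec x$.

The system $\cS'$ has the control states of $\cS$, and its symbols are the
classes $[u]$. If $u$ has order at most $1$, then $[u]$ is an atom and we put
$\widehat u:=[u]$. If $u=f(u_1,\dots,u_p)$ has order $j\geq2$, then $[u]$ has
arity $p$ and order $j-1$, and we put
$\widehat u:=[u](\widehat u_1,\dots,\widehat u_p)$. We extend this notation to
configurations. The rules of $\cS'$ are as follows.
\begin{itemize}
\item Shuffles, and builds and openings of order at least $2$, are taken over
from $\cS$. The class of a built term is determined by the profile because
$\approx$ is a congruence. The order restriction on openings is preserved.
\item A build of order $1$ becomes a shuffle introducing the appropriate atom.
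\item Openings of order $1$ are dropped, and each jump is added at the profiles
where it is available.
\end{itemize}
Every step of $\cS'$ from a configuration $\widehat c$ lifts to a run of $\cS$
with the same output, from $c$ to some $c'$ such that the step leads to
$\widehat{c'}$. Thus every reachable configuration of $\cS'$ is $\widehat c$ for
a reachable $c$, and $b_i(\widehat c)\leq b_i(c)$. So $\cS'$ is bounded.

\medskip\noindent\emph{Step 4: the responder.}
By Step 1, each arc of $\rho$ outputs at most one letter and lies in a maximal
arc. The maximal arcs are disjoint and contain all openings of order $1$. Replace
each of them by its jump, and each remaining configuration $c$ by $\widehat c$.
We obtain a run of $\cS'$ with the same output as $\rho$.

An arc beginning in the first $t$ rounds ends by round $t+1$. If a maximal arc
crosses the end of round $t$, then its jump is the last step of round $t$ of the
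new run. Hence the first $t$ rounds of the new run are determined by the first
$t$ rounds of $\rho$ and the report of round $t+1$. By \eqref{eq:depend}, we have
defined a $(\delta+1)$-responder.
\end{proof}

\begin{proposition}\label{prop:lower}
The formula $\varphi_k$ is satisfiable, but it has no model of order less than
$\nu(k)$, even if collapse is allowed.
\end{proposition}

\begin{proof}
Satisfiability was shown in Example~\ref{ex:sat}. Suppose there is a model of
order $n<\nu(k)$, and take the system given by Lemma~\ref{lem:model} and
Remark~\ref{rem:collapse}.

A bounded system of order $0$ has finitely many configurations, so the values
$b_i(c)$ at reachable $c$ have a common bound. It cannot serve a sequence in
which $m_1$ exceeds this bound and $i_1\neq0$ is never repeated. This settles
$k=1$. For $k\geq3$ we have $n-1\leq k-3$, so Lemma~\ref{lem:reduce} applies
with $\delta=0,\dots,n-1$ in turn. It gives a bounded system of order $0$ that
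serves every spaced sequence, which is again impossible.

There remains the case $k=2$, $n=1$. Define $b(\pi)$ like $b_1(c)$, for $c$ of
profile $\pi$, but using only runs that never open a copy of an argument of $c$.
This value depends only on $\pi$. Request timer $1$ with $m_1\geq2$ greater than
all finite $b(\pi)$, and let $c_1$ end the first round. Request timer $2$ with
$m_2-m_1$ greater than all finite $b_2(c)$, $c\in\Old(c_1)$. Make no further
requests.

Let $c$ follow the last opening, in rounds $2,\dots,m_1+1$, of a term born in
round $1$. If there is no such opening, let $c:=c_1$. Then $c\in\Old(c_1)$. If
$c$ came after the second letter, the next $m_2-m_1$ letters would contain $2$,
which is impossible. So the run from $c$ outputs the letters numbered
$2,\dots,m_1+1$, all containing $1$, without opening an argument of $c$. By the
choice of $m_1$, the profile $\pi$ of $c$ has $b(\pi)=\infty$. This contradicts
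boundedness.
\end{proof}

\section{Constructing models of optimal order}\label{sec:upper}

\subsection{Timers on stacks}

A \textbf{timer machine} is a pushdown system that keeps a set of running timers
from $\{1,\dots,k\}$ in its control state, initially empty, and works in
\textbf{updates}. In an update it is told to stop some timers and then to start
some that are not running. For each timer started, it guesses finitely many
natural numbers. It may finally declare some timers \textbf{expired}, which stops
them. Given the instructions and the guesses, the update is deterministic and
terminates.

\begin{lemma}\label{lem:timers}
There is a timer machine of order $\nu(k)$ with the following properties.
\begin{enumerate}
\item[\textup{(T1)}] If all numbers guessed for a timer are at least
$(k+1)(n+1)$, then this activation of the timer does not expire in the current
update or in the next $n$ updates.
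\item[\textup{(T2)}] For every configuration reachable between updates there is
$N\in\bbN$ such that, whatever instructions and guesses follow, each timer now
running is stopped or expires within $N$ updates.
\end{enumerate}
\end{lemma}

\begin{proof}
A stack cannot change an old counter in place while keeping a newer one above it.
The machine therefore prepares in advance a separate record for each order in
which the timers might stop, with the old counters already lowered. A new timer
must be entered in all these records. Its value need not be copied between them,
since it can be guessed afresh each time. The construction and its verification
are in the appendix.
\end{proof}

\subsection{A finite control}

Fix a formula $\varphi$ true at a state $q_0$ of a model $\cM$ with $k$ agents.
Let $T$ be the set of its until- and release-subformulae. A \textbf{type} is the
set of subformulae of $\varphi$ true at some state $q$ of $\cM$. For each
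$\chi\in T$, the type determines whether $\chi$ is \textbf{achieved}
($\ell_\chi(q)=0$), \textbf{pending} ($0<\ell_\chi(q)<\infty$) or
\textbf{infinite} ($\ell_\chi(q)=\infty$). It also determines whether $\chi$ is
\textbf{open}, meaning that $\chi$ is infinite and $q\in C_\chi$.

We use two tokens for each $\chi$. The \textbf{deadline} $d_\chi$ records that
the controller must reach the goal in bounded time. The \textbf{guarantee}
$g_\chi$ records that the opponent must still be able to delay this.

\begin{definition}
A \textbf{position} is a pair $(\tau,\lambda)$ of a type and a list of distinct
tokens. The list contains $d_\chi$ for exactly the pending $\chi$. It contains
$g_\chi$ for some pending $\chi$, whose teams are non-empty and pairwise
disjoint.

An \textbf{outcome} at $(\tau,\lambda)$ is a position $(\tau',\lambda')$ together
with a set of tokens of $\lambda$ that are said to \textbf{continue}. These must
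form an initial segment of $\lambda'$, in their old order. The other tokens of
$\lambda'$ are \textbf{new}.

A \textbf{move} at $(\tau,\lambda)$ is a game form with such outcomes that
satisfies the following conditions.
\begin{enumerate}
\item[(M1)] A subformula $\coop{A}\X\psi$ is in $\tau$ iff $A$ can force
$\psi\in\tau'$.
\item[(M2)] If $\chi$ is pending in $\tau$, its controller can force that $\chi$
is achieved in $\tau'$ or $d_\chi$ continues.
\item[(M3)] If $\chi$ is open in $\tau$, its opponent can force that $\chi$ is
infinite in $\tau'$ or $g_\chi$ is new.
\item[(M4)] If $g_\chi$ is in $\lambda$, the opponent can force that $\chi$ is
infinite in $\tau'$ or $g_\chi$ continues.
\end{enumerate}
\end{definition}

Two players, Builder and Pathfinder, play in \textbf{stages}. Builder chooses a
move, and loses if there is none. Pathfinder chooses one of its possible outcomes
and may then delete any guarantees from $\lambda'$. This gives the next position.
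The stage is \textbf{good} unless the first token of $\lambda$ is a deadline that
continues. The initial position consists of the type of $q_0$ and its deadlines.

\begin{lemma}\label{lem:control}
There are $K\in\bbN$ and a positional strategy for Builder under which every play
from the initial position is infinite and has a good stage among any $K$
consecutive stages.
\end{lemma}

\begin{proof}
There are finitely many positions and outcomes. Let $W_0$ be the set of all
positions, and let $W_{j+1}$ be the set of those from which Builder can force, in
finitely many stages, a good stage ending in $W_j$. These sets decrease and
stabilise at some $W$. On $W$, Builder can play positionally so as to minimise
the worst-case time to a good stage ending in $W$. This keeps the play in $W$,
and the number of positions serves as $K$. It therefore suffices to show that,
for each $j$, she can force $j$ good stages from the initial position.

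She follows a path in $\cM$ from $q_0$. Suppose it has reached $q$, the list is
$\lambda$, and $\ell_\chi(q)\geq2$ for every $g_\chi$ in $\lambda$. Let $H(q)$ be
the sum of the finite labels $\ell_\chi(q)$, $\chi\in T$. Put
\[
N_\chi:=\begin{cases}
H(q)+j+2&\text{if $\chi$ is open at $q$},\\
\ell_\chi(q)-1&\text{if $g_\chi$ is in $\lambda$}.
\end{cases}
\]
In Builder's move, each agent chooses an action of $\cM$ at $q$ and votes for at
most one formula of $T$. If the actions lead to $q'$, the outcome has the type of
$q'$, and its list is determined as follows.
\begin{itemize}
\item A deadline $d_\chi$ in $\lambda$ continues iff
$0<\ell_\chi(q')<\ell_\chi(q)$.
\item The guarantee $g_\chi$ is present iff $N_\chi$ is defined, $B_\chi$ is
non-empty and votes unanimously for $\chi$, and
$N_\chi\leq\ell_\chi(q')<\infty$. It then continues iff it was in $\lambda$.
\item New guarantees precede new deadlines.
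\end{itemize}
The voting makes the teams disjoint, and (M1) and (M2) are immediate. When
$N_\chi$ is defined, we have $q\in C_\chi$ and $\ell_\chi(q)>N_\chi\geq1$. So the
opponent can force $\ell_\chi(q')\geq N_\chi$ while voting for $\chi$. This gives
(M3) and (M4) for non-empty teams. If $\chi$ is open and its team is empty, then
for every $N$ all successors have label at least $N$. So $\chi$ is infinite at
all of them, and (M3) holds again.

Consider a guarantee $g_\chi$ created in a transition from $q$. The deadlines
preceding it all continued in that transition, so their labels sum to at most
$H(q)$. These labels decrease for as long as the deadlines continue. While
$g_\chi$ stays in the list, each stage that is not good lowers one of them. Hence
there are at most $H(q)$ such stages. The label of $\chi$ starts at $H(q)+j+2$ or
more and falls by at most one per stage while $g_\chi$ continues. It thus remains
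at least $2$ until $j$ good stages have occurred, so Builder's moves are defined
that long. Finally, an unbroken sequence of stages that are not good is finite,
since each lowers the label of the same first deadline.
\end{proof}

\subsection{Combining the control with the timers}

\begin{proposition}\label{prop:upper}
Every formula satisfiable with $k$ agents has a model with $k$ agents and of
order $\nu(k)$.
\end{proposition}

\begin{proof}
We define a model $\mathcal N$ from Lemmas~\ref{lem:timers} and~\ref{lem:control}.
A state is a position together with a configuration of the timer machine. Each
guarantee $g_\chi$ in the list is associated with the running timer
$\min B_\chi$. These timers are distinct because the teams are disjoint. The
valuation is read from the type.

An action of agent $i$ consists of an action in Builder's move at the current
position and an infinite sequence of natural numbers. The first components
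determine an outcome. The machine then performs one update. It stops the timers
of the guarantees that do not continue and starts those of the new guarantees,
reading the guesses for timer $i$ from the sequence of agent $i$. The guarantees
whose timers expire are deleted from the list, as Pathfinder is allowed to do.

We keep the states reachable from the initial position and the initial
configuration. A pushdown system can store the position in its control state and
choose the outcome and the guesses nondeterministically. So $\mathcal N$ has
order $\nu(k)$.

We show by induction that a subformula is true at a state of $\mathcal N$ iff it
belongs to the type. The Boolean cases are clear, and (M1) handles $\coop{A}\X$.
Let $\chi\in T$. By the inductive hypothesis, the types describe $G_\chi$ and
$C_\chi$ correctly in $\mathcal N$. In particular, the label is $0$ where $\chi$
is achieved.

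Suppose $\chi$ is pending, and take $N$ from (T2). Consider any path along which
$d_\chi$ continues. No token is ever inserted before $d_\chi$, and after $N$
transitions no guarantee precedes it. From then on, each good stage removes the
first token of the list. So the path has at most $N+K|T|$ transitions. By (M2),
the controller can reach $G_\chi$ through $C_\chi$ within $N+K|T|+1$ transitions.
The label is therefore finite.

For the infinite case, call a running timer \emph{$n$-safe} if its current
activation cannot expire in the next $n$ updates. We claim that a state lies
outside $Z_n$ if $\chi$ is infinite in its type, or if $g_\chi$ is in its list
and has an $n$-safe timer. Such states lie outside $G_\chi$, which proves the
claim for $n=0$.

For the step to $n+1$, we may assume that the state is in $C_\chi$. If $\chi$ is
open, the opponent uses (M3) and lets the team supply only numbers at least
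$(k+1)(n+1)$. If $g_\chi$ is present with an $(n+1)$-safe timer, the opponent
uses (M4). By (T1) in the first case and by safety in the second, the next state
satisfies the hypothesis of the claim for $n$. So the controller cannot force
$Z_n$, and the claim follows.

Thus the label is $\infty$ wherever $\chi$ is infinite. This completes the
induction, and $\varphi$ holds at the initial state of $\mathcal N$.
\end{proof}

\subsection*{Concluding remarks}

Theorem~\ref{thm:main} gives a replacement for the finite model property that was
refuted in \cite{GKR}, and shows that its order is optimal for every number of
agents. Collapse does not lower the order needed. Eventualities are handled by
the finite control, and unbounded storage is used only for the delays promised to
disjoint teams. This is why the order depends on the number of agents and not on
the length of the formula.

We have measured only the order of the transition graph. We have not tried to
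minimise the number of control states or the sets of actions, and we leave open
the corresponding question for turn-based models.

\begin{thebibliography}{99}\small
\bibitem{AHK} R.~Alur, T.~A. Henzinger and O.~Kupferman. Alternating-time temporal
logic. \emph{J. ACM} 49(5), 2002.
\bibitem{CW} A.~Carayol and S.~W\"ohrle. The Caucal hierarchy of infinite graphs
in terms of logic and higher-order pushdown automata. \emph{FSTTCS}, 2003.
\bibitem{Cau} D.~Caucal. On infinite terms having a decidable monadic theory.
\emph{MFCS}, 2002.
\bibitem{CHH} K.~Chatterjee, T.~A. Henzinger and F.~Horn. Finitary winning in
$\omega$-regular games. \emph{ACM Trans. Comput. Logic} 11(1), 2009.
\bibitem{Eng} J.~Engelfriet. Iterated stack automata and complexity classes.
\emph{Inform. Comput.} 95(1), 1991.
\bibitem{GKR-CTL} V.~Goranko, A.~Kuusisto and R.~R\"onnholm. CTL with finitely
bounded semantics. \emph{TIME}, LIPIcs 90, 2017.
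\bibitem{GKR} V.~Goranko, A.~Kuusisto and R.~R\"onnholm. Game-theoretic semantics
for alternating-time temporal logic. \emph{ACM Trans. Comput. Logic} 19(3), 2018.
arXiv:1602.07667.
\bibitem{GKR-ATL} V.~Goranko, A.~Kuusisto and R.~R\"onnholm. Alternating-time
temporal logic ATL with finitely bounded semantics. \emph{Theoret. Comput. Sci.}
797, 2019.
\bibitem{GH} Y.~Gurevich and L.~Harrington. Trees, automata, and games.
\emph{STOC}, 1982.
\bibitem{HKO} M.~Hague, J.~Kochems and C.-H.~L. Ong. Unboundedness and downward
closures of higher-order pushdown automata. \emph{POPL}, 2016.
\bibitem{HMOS} M.~Hague, A.~S. Murawski, C.-H.~L. Ong and O.~Serre. Collapsible
pushdown automata and recursion schemes. \emph{LICS}, 2008.
\bibitem{HKR} L.~Hella, A.~Kuusisto and R.~R\"onnholm. Bounded game-theoretic
semantics for modal mu-calculus and some variants. arXiv:2009.10880, 2020.
\bibitem{Howe} D.~J. Howe. Proving congruence of bisimulation in functional
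programming languages. \emph{Inform. Comput.} 124(2), 1996.
\bibitem{KP} A.~Kartzow and P.~Parys. Strictness of the collapsible pushdown
hierarchy. \emph{MFCS}, 2012.
\bibitem{KK} J.~Ko{\l}odziejski and B.~Klin. Countdown $\mu$-calculus.
\emph{MFCS}, 2022. arXiv:2208.00536.
\bibitem{Par} P.~Parys. Higher-order nonemptiness step by step. \emph{FSTTCS},
2020.
\end{thebibliography}

\section*{APPENDIX: REMAINING PROOFS}

\subsection*{Proof of Lemma~\ref{lem:congruence}}

Only terms with the same root can be equivalent. Put
$f(\vec u)\approx f(\vec v)$ iff
\[
\Out(s'(\vec u,\vec w))=\Out(s'(\vec v,\vec w))
\]
for every opening rule $s(f(\vec y),\vec x)\to s'(\vec y,\vec x)$ and every tuple
$\vec w$ whose roots are those required of $\vec x$. This is an equivalence
relation.

Define $\sqsubseteq$ by induction on its left argument:
$f(\vec u)\sqsubseteq v$ iff there is a tuple $\vec u'$ with
$\vec u\sqsubseteq\vec u'$ componentwise and $f(\vec u')\approx v$. This relation
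is reflexive, contains $\approx$, relates only terms with the same root, and is
preserved by applying function symbols. Extend it componentwise to configurations
with the same control state.

We show that $c\sqsubseteq c'$ implies $\Out(c)\subseteq\Out(c')$, by induction
on the length of a run witnessing $(e,\pi)\in\Out(c)$. The two configurations
have the same profile, which settles length $0$. If the first step is a shuffle
or a build, the same rule applies to $c'$ and the successors are related. We
then apply the inductive hypothesis to the rest of the run.

Suppose the first step opens $c=s(f(\vec u),\vec w)$ to $s'(\vec u,\vec w)$.
Write $c'=s(f(\vec v),\vec w')$, and choose $\vec u'$ with
$\vec u\sqsubseteq\vec u'$ and $f(\vec u')\approx f(\vec v)$. By the inductive
hypothesis and the definition of $\approx$,
\[
(e,\pi)\in\Out(s'(\vec u',\vec w'))=\Out(s'(\vec v,\vec w'))\subseteq\Out(c').
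\]

By symmetry of $\approx$, configurations with the same control state and
equivalent arguments have the same set $\Out$. It follows from the definition of
$\approx$ that it is a congruence. It also follows that the class of $f(\vec u)$
is determined by $f$ and the function that maps an opening rule and the
\emph{classes} of $\vec w$ to $\Out(s'(\vec u,\vec w))$. The terms $\vec w$ have
lower order than $f$, and $\Out$ takes finitely many values. By induction on the
order, the index is finite. \qed

\subsection*{Proof of Lemma~\ref{lem:timers}}

The control state lists the running timers from the oldest to the newest. The top
of the stack holds a \textbf{record} for this list, and whatever lies below the
record is ignored. A record $R$ for a non-empty list has a \textbf{value}, which
belongs to its oldest timer. It also has, for each of its timers $u$, a
\textbf{child} $R_u$, which is a record for the list without $u$.

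\medskip\noindent\emph{Records.}
A \textbf{block} is a word $\#1^h$, and $h\geq0$ is its length. A
\textbf{counter} of value $c$ is the letter $\$$ followed by $c$ blocks. To guess
a counter is to guess $c$ and the lengths of the blocks. The record for no timers
is empty, and the others are as follows.
\begin{itemize}
\item A record for one timer is a counter at the top of the topmost $1$-stack.

\item A record for $(x,y)$ is a \textbf{chain}: a non-empty sequence of
$1$-stacks at the top of the topmost $2$-stack, the lowest of which is flagged in
its top letter. Each member ends in a word $XbY$. Here $X$ is a counter of $x$,
the same in all members, $b$ is a leftover block, and $Y$ is a counter of $y$.
The value is the number of members minus one. The children are $R_y=X$ and
$R_x=Y$, taken from the top member.

\item A record for $m\geq3$ timers lies at the top of the topmost $(m-1)$-stack.
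It consists of $m$ \textbf{sections}, one for each child, followed by one more
element. That element has at its top a counter of the oldest timer, which gives
the value. For $m=3$ each section is a chain. For $m\geq4$ each section is a
single $(m-2)$-stack with the child at its top. The lowest section holds the
child that omits the newest timer.
\end{itemize}
In the construction below, the order of the sections relative to the list depends
only on $m$. Using the flags, the finite control can therefore pop down to any
child, or pop a whole record of at least three timers. Records for at most $k$
timers need order $\nu(k)$.

\medskip\noindent\emph{Operations.}
The operation $\del(u)$ pops until $R_u$ is on top. The operation $\dec$ lowers
the value by one, by removing a block or a member of the chain. If the value is
$0$, it instead notes an \textbf{alarm} for the oldest timer of that record in the
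control state.

The operation $\add(t)$ appends a timer $t$ to a record $R$ with $m$ timers.
\begin{itemize}
\item If $m=0$, push a guessed counter.

\item If $m=1$, write the counter as $X\#1^h$. (If it has no block, note an alarm
for its timer and first push the block $\#$.) Produce the chain whose members,
from the bottom up, end in
\[
X\#1^hY_h,\quad X\#1^{h-1}Y_{h-1},\quad\dots,\quad X\#Y_0,
\]
where each $Y_j$ is a newly guessed counter of $t$. Each member after the first
is obtained from the previous one by $\push_2$ and operations of level $1$.

\item If $m=2$, with timers $(x,y)$, apply $\dec$. The remaining chain is the
lowest section; let its top member end in $XbY$. Apply $\push_2$, and apply
$\add(t)$ to the copy of $Y$. Apply $\push_2$, pop down to $X$, and apply
$\add(t)$ to it. Finally apply $\push_2$ and pop down to the counter of $x$ in
this last chain.

\item If $m\geq3$, apply $\dec$. The topmost $(m-1)$-stack is now the lowest
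section of the new record. For each section $R_u$ of $R$, from the top down,
apply $\push_m$, apply $\pop_{m-1}$ until $R_u$ is on top, and apply $\add(t)$ to
$R_u$. The recursive call uses only levels up to $m-1$ and leaves the lower
sections of $R$ intact. Finally apply $\push_m$. The section treated last
contains the oldest timer of $R$, so this last copy has a counter of that timer
at its top.
\end{itemize}
For $m\geq1$, the resulting record $R'$ satisfies
\begin{equation}\label{eq:add}
R'_t=\dec(R),\qquad R'_u=\add(t)\bigl((\dec(R))_u\bigr)\quad(u\neq t).
\end{equation}
Moreover, $\dec$ does not change any child that contains the oldest timer.

An update deletes the timers to be stopped, adds those to be started, and applies
$\dec$ if some timer is running. It then declares all timers with an alarm
expired and deletes them. Every operation terminates, whatever numbers are
guessed.

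\medskip\noindent\emph{Property \textup{(T1)}.}
The \emph{numbers} of a timer are the values belonging to it anywhere in the
current record, including all members of chains, and the lengths of the blocks in
its counters. Leftover blocks are not counted. When a timer is added, its numbers
are guesses made for it. After any later operation, each of its numbers is one of
its previous numbers, lowered by at most one, and deletions lower nothing. An
operation notes an alarm for the timer only if one of its numbers was $0$. An
update applies $\add$ or $\dec$ to the whole record at most $k+1$ times, so (T1)
follows.

\medskip\noindent\emph{Property \textup{(T2)}.}
For a record $R$ with timers $(t_1,\dots,t_m)$, define the vector
$v(R)=(c_1,\dots,c_m)$ to be $v(R_{t_m})$ followed by the value of $R$. We
consider only records whose oldest timer has no alarm, since the others disappear
by the end of the update. The operation $\dec$ lowers $c_m$ by one. By
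\eqref{eq:add}, the operation $\add$ lowers $c_m$ by one and appends an entry. We
claim that the current record and all its descendants satisfy
\begin{equation}\label{eq:inv}
v(R_{t_{j+1}})\text{ begins with }(c_1,\dots,c_{j-1},c_j-1)
\qquad(1\leq j\leq m-2).
\end{equation}

The operations $\del$ and $\dec$ clearly preserve this. For $\add$ we use
induction on $m$, which by \eqref{eq:add} takes care of the children of the
result $R'$. It remains to check $R'$ itself for $1\leq j\leq m-1$. The first
$m-1$ entries of $v(R')$ are $c_1,\dots,c_{m-1}$, and $R'_{t_{j+1}}$ is obtained
by applying $\add(t)$ to $R_{t_{j+1}}$. If $j=m-1$, then
$v(R_{t_m})=(c_1,\dots,c_{m-1})$, and $\add$ lowers its last entry, as required.
If $j\leq m-2$, then \eqref{eq:inv} holds for $R$, and $\add$ leaves the first
$m-2$ entries of $v(R_{t_{j+1}})$ unchanged. This proves the claim.

Order vectors lexicographically, with a proper prefix smaller than its
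extensions. Unless it notes an alarm for $t_1$, every operation other than
$\del(t_1)$ strictly decreases $v$. This is clear for $\add$, $\dec$ and
$\del(t_m)$, and it follows from \eqref{eq:inv} for the other deletions.

Let $L$ bound the numbers of all timers now running. Their numbers never exceed
$L$ during their current activations, and timers started later come after them
in the list. There are at most $(L+2)^k$ vectors of length at most $k$ with
entries at most $L$, and every update performs an operation while a timer runs.
Hence each of the present timers is removed within $(L+2)^k$ updates of becoming
the oldest. So (T2) holds with $N=k(L+2)^k$. \qed

\end{document}
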